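# A short convergence proof for a parallel extragradient method for equilibrium problems and nonexpansive semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thuy, Wen, Yao and Hai proved the strong convergence of a hybrid extragradient method in a Hilbert space. The method seeks a common solution, assumed to exist, of the fixed point problem for a nonexpansive semigroup and of finitely many equilibrium problems. The bifunctions are pseudomonotone, of Lipschitz type, weakly continuous, and convex and subdifferentiable in the second variable. We give a short, self-contained proof of their theorem that needs no ergodic lemma. It also shows that the averaging times need only be bounded away from zero, and need not tend to infinity. Like the original theorem, ours concerns runs in which every step is defined; we give two ways to guarantee this.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given bifunctions $f_1,\dots,f_N:C\times C\to\mathbb R$ and a nonexpansive semigroup $\{T(s):s\ge0\}$ on $C$, we look for $x^*\in C$ such that

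$$f_i(x^*,y)\ge0\quad\forall y\in C,\ i=1,\dots,N,\tag{1.1}$$

$$T(s)x^*=x^*\quad\forall s\ge0.\tag{1.2}$$

Each condition in (1.1) is an equilibrium problem in the sense of Blum and Oettli [3]. For pseudomonotone bifunctions, a standard tool is the extragradient method of [12], which solves two strongly convex programs per iteration. Strong convergence can be enforced by Haugazeau's device [7] of projecting the starting point onto the intersection of two half-spaces; see [2, 9]. These techniques were combined for one bifunction and one nonexpansive mapping in [1], and for finite families in [8].

Thuy, Wen, Yao and Hai [15] treated (1.1)–(1.2) by adding means of the semigroup over intervals $[0,s_n]$ with $s_n\to\infty$. Their proof imports five results:

- the extragradient estimate;
- a subdifferential optimality condition;
- the closedness and convexity of equilibrium solution sets;
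- the demiclosedness principle;
- the ergodic lemma of Shimizu and Takahashi [13], by which long means are uniformly almost fixed by each $T(h)$.

The semigroup is handled in the same way by Nakajo and Takahashi [9] and by Chancelier [5, Proposition 19]. The abstract principle of Bauschke and Combettes [2] takes care of the projection step, but one must still show that weak cluster points are solutions.

Here we prove [15, Theorem 1], with the same hypotheses on the data, from elementary Hilbert space facts alone. The main simplification is geometric. The orbit being averaged lies in a ball whose boundary passes through the current iterate. If the mean of the orbit is near that iterate, then the orbit itself must be near it for most of the time. Expanding one square makes this precise, and the resulting inequality (4.5) controls the extragradient and semigroup residuals together. The ergodic lemma becomes unnecessary, and $s_n\to\infty$ can be weakened to $\inf_n s_n>0$. We also dispense with subdifferential calculus and with the closedness and convexity of the solution set. The other two imported results are replaced by short direct computations.

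Several ingredients are known. Lemma 1 is the usual three-point inequality (cf. [6]). Lemma 2 is the computation of [12, 1], with the test point left free as in [10]. Steps 1 and 4 of the proof condense the Haugazeau argument [2, 7, 9], the farthest index is used as in [8], and Step 3 ends with Opial's argument [11]. The geometric observation is a quantitative form of the strict convexity argument behind Bruck's lemma on convex combinations of nonexpansive mappings [4]. Suzuki [14] already used means over a fixed interval to find common fixed points, in an implicit scheme on a bounded set. Our contribution is the shorter route through (4.5).

Section 2 gives the assumptions and one elementary inequality. Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 contains special cases and two examples.

## 2. Preliminaries

We write $x_n\rightharpoonup x$ for weak convergence, and $P_Kx$ for the unique point of $K$ nearest to $x$. We use three textbook facts about $H$: bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous.

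A *nonexpansive semigroup* on $C$ is a family of mappings $T(s):C\to C$, $s\ge0$, with continuous orbits $s\mapsto T(s)x$, such that

$$T(0)=I,\qquad T(s+t)=T(s)T(t),\qquad \|T(s)x-T(s)y\|\le\|x-y\|.$$

Its set of common fixed points is denoted by $\mathcal F$.

The conditions on a bifunction $f$ are those of [15]. For all $x,y,z\in C$:

- **(C1)** $f(x,y)\ge0$ implies $f(y,x)\le0$;
- **(C2)** $f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$, with constants $c_1,c_2>0$;
- **(C3)** $f$ is weakly continuous on $C\times C$;
- **(C4)** $f(x,x)=0$, and $f(x,\cdot)$ is convex and subdifferentiable on $C$.

**Lemma 1.** *Let $K\subset H$ be convex, let $g:K\to\mathbb R$ be convex, and let $x\in H$. If $y$ minimizes $g+\frac12\|x-\cdot\|^2$ over $K$, then*

$$\|x-y\|^2+\|y-w\|^2\le\|x-w\|^2+2\big(g(w)-g(y)\big)\quad\forall w\in K.$$

*Proof.* Comparing $y$ with $y+t(w-y)$ for $0<t\le1$ and using convexity, we get

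$$0\le t\big(g(w)-g(y)\big)+t\langle y-x,w-y\rangle+\tfrac{t^2}{2}\|w-y\|^2.$$

Divide by $t$, let $t\downarrow0$, and substitute $2\langle y-x,w-y\rangle=\|x-w\|^2-\|x-y\|^2-\|y-w\|^2$. ∎

## 3. Main results

Let each $f_i$ satisfy (C1)–(C4). Taking maxima over $i$, we may use the same $c_1,c_2$ for all of them. Let $\Omega$ be the solution set of (1.1)–(1.2). The following is the algorithm of [15], except that its requirement $0<s_n\to\infty$ has been weakened.

**Algorithm 1.** Fix $x_0\in C$, $a\in(0,1)$, and parameters

$$0<\lambda<\min\Big\{\frac1{2c_1},\frac1{2c_2}\Big\},\qquad \mu_n\in[a,1],\qquad \sigma:=\inf_n s_n>0.$$

For $n=0,1,\dots$, perform two steps.

*Step 1.* For $i=1,\dots,N$, compute

$$\begin{aligned}
y_n^i&=\operatorname{argmin}\{\lambda f_i(x_n,y)+\tfrac12\|x_n-y\|^2:y\in C\},\\
z_n^i&=\operatorname{argmin}\{\lambda f_i(y_n^i,y)+\tfrac12\|x_n-y\|^2:y\in C\}.
\end{aligned}$$

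Among $z_n^1,\dots,z_n^N$, choose a point $z_n$ farthest from $x_n$.

*Step 2.* With $T_nz=\frac1{s_n}\int_0^{s_n}T(t)z\,dt$, set

$$\begin{aligned}
u_n&=(1-\mu_n)x_n+\mu_nT_nz_n,\\
H_n&=\{w\in H:\|u_n-w\|\le\|x_n-w\|\},\\
W_n&=\{w\in H:\langle x_n-w,x_0-x_n\rangle\ge0\},\\
x_{n+1}&=P_{H_n\cap W_n}x_0.
\end{aligned}$$

By (C4), $f_i(x,\cdot)$ is a supremum of continuous affine functions on $C$. The objectives in Step 1 are therefore coercive, weakly lower semicontinuous and strictly convex, so each has a unique minimizer.

**Remark 1.** Step 1 evaluates $f_i(x_n,\cdot)$. To speak of a sequence generated by the algorithm thus presupposes $x_n\in C$ for all $n$. This convention is tacit in [15], and we keep it in Theorem 1. It is not automatic (Example 1), and Remark 2 shows how to do without it.

## 4. Convergence results

Put $\delta=\frac12-\lambda\max\{c_1,c_2\}>0$. The next estimate is all we need to know about the two minimization problems.

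**Lemma 2.** *For the points in Step 1 of Algorithm 1 and every $w\in C$,*

$$\delta\big(\|x_n-y_n^i\|+\|y_n^i-z_n^i\|\big)^2\le\|x_n-w\|^2-\|z_n^i-w\|^2+2\lambda f_i(y_n^i,w).\tag{4.1}$$

*Proof.* Drop the indices. Two applications of Lemma 1 give

$$\begin{aligned}
\|x-y\|^2+\|y-z\|^2&\le\|x-z\|^2+2\lambda\big(f(x,z)-f(x,y)\big),\\
\|x-z\|^2+\|z-w\|^2&\le\|x-w\|^2+2\lambda\big(f(y,w)-f(y,z)\big).
\end{aligned}$$

Add these and apply (C2). The right side of (4.1) is then at least $2\delta(\|x-y\|^2+\|y-z\|^2)$, which is at least the left side. ∎

**Theorem 1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $\{T(s):s\ge0\}$ be a nonexpansive semigroup on $C$, and let $f_1,\dots,f_N$ satisfy (C1)–(C4). Assume $\Omega\ne\emptyset$. If $\{x_n\}$ and $\{u_n\}$ are generated by Algorithm 1, in the sense of Remark 1, then both converge strongly to $P_\Omega x_0$.*

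*Proof.* Let $q$ be an arbitrary point of $\Omega$.

**Step 1.** *We have $\Omega\subset H_n\cap W_n$ for all $n$, the distances $\|x_0-x_n\|$ have a finite limit $r$, and $\|x_n-u_n\|\to0$.*

By (C1), $f_i(y_n^i,q)\le0$. Apply (4.1) with $w=q$ and with the index for which $z_n^i=z_n$. Since $\|T(t)z_n-q\|\le\|z_n-q\|$, we get

$$\delta\|x_n-z_n\|^2+\|T(t)z_n-q\|^2\le\|x_n-q\|^2\quad\forall t\ge0.\tag{4.2}$$

So the closed ball with center $q$ and radius $\|x_n-q\|$ contains $x_n$ and the orbit of $z_n$. It therefore contains $T_nz_n$ and $u_n$, which means that $q\in H_n$.

Expanding $\|x_0-w\|^2$ shows that

$$w\in W_n\iff\|x_n-w\|^2\le\|x_0-w\|^2-\|x_0-x_n\|^2.\tag{4.3}$$

Hence Lemma 1 with $g=0$ gives $H_n\cap W_n\subset W_{n+1}$. As $W_0=H$, induction yields $\Omega\subset H_n\cap W_n$. In particular, each projection is onto a nonempty closed convex set.

Taking $w=q$ in (4.3) shows that $\|x_0-x_n\|$ is bounded. Taking $w=x_{n+1}$ shows that it is nondecreasing, hence convergent, and then that $\|x_n-x_{n+1}\|\to0$. Since $x_{n+1}\in H_n$,

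$$a\|x_n-T_nz_n\|\le\|x_n-u_n\|\le2\|x_n-x_{n+1}\|\to0.\tag{4.4}$$

**Step 2.** *Put $d_n(t)=\|x_n-T(t)z_n\|$ and $\varepsilon_n=\frac1{s_n}\int_0^{s_n}d_n(t)\,dt$. Then $\|x_n-z_n\|\to0$ and $\varepsilon_n\to0$.*

Writing $T(t)z_n-q=(x_n-q)-(x_n-T(t)z_n)$ and expanding the square turns (4.2) into

$$\delta\|x_n-z_n\|^2+d_n(t)^2\le2\langle x_n-T(t)z_n,\,x_n-q\rangle.$$

Average over $t\in[0,s_n]$. By the Cauchy–Schwarz inequality,

$$\delta\|x_n-z_n\|^2+\varepsilon_n^2\le2\langle x_n-T_nz_n,\,x_n-q\rangle.\tag{4.5}$$

The right side tends to $0$ by (4.4), because $\{x_n\}$ is bounded.

**Step 3.** *Choose a subsequence $x_{n_k}\rightharpoonup p$. Then $p\in\Omega$.*

Fix $i$ and $w\in C$. Since $\|x_n-z_n^i\|\le\|x_n-z_n\|\to0$ and $\{x_n\}$ is bounded, (4.1) gives

$$\delta\|x_n-y_n^i\|^2\le2\lambda f_i(y_n^i,w)+o(1).\tag{4.6}$$

The choice $w=q$ shows that $\|x_n-y_n^i\|\to0$. Thus $y_{n_k}^i\rightharpoonup p$, and $p\in C$. For arbitrary $w$, (4.6) and (C3) now give $f_i(p,w)\ge0$. So $p$ satisfies (1.1).

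Next let $0<h\le\sigma/2$. For every $t\ge0$, nonexpansiveness of $T(h)$ gives

$$\|x_n-T(h)p\|\le d_n(t+h)+\|T(t)z_n-p\|\le d_n(t+h)+d_n(t)+\|x_n-p\|.$$

Average over $t\in[0,s_n/2]$. Both $t$ and $t+h$ stay in $[0,s_n]$, so $\|x_n-T(h)p\|\le\|x_n-p\|+4\varepsilon_n$. Squaring and expanding the left side, we obtain

$$\|p-T(h)p\|^2+2\langle x_n-p,\,p-T(h)p\rangle\le8\varepsilon_n\|x_n-p\|+16\varepsilon_n^2.$$

Letting $n=n_k\to\infty$ gives $T(h)p=p$. Every $s>0$ is an integer multiple of some such $h$, so $p$ satisfies (1.2).

**Step 4.** *The sequences $\{x_n\}$ and $\{u_n\}$ converge strongly to $p$, and $p=P_\Omega x_0$.*

Weak lower semicontinuity gives $\|x_0-p\|\le r$. Since $p\in\Omega\subset W_n$ for every $n$, (4.3) yields

$$\|x_n-p\|^2\le r^2-\|x_0-x_n\|^2\to0.$$

By (4.4), also $u_n\to p$. Finally, passing to the limit in (4.3) with $w=q$ gives

$$\|x_0-p\|^2+\|p-q\|^2\le\|x_0-q\|^2\quad\forall q\in\Omega.$$

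Hence $p$ is the unique point of $\Omega$ nearest to $x_0$. ∎

Positive numbers $s_n$ tending to infinity have a positive infimum, so Theorem 1 contains [15, Theorem 1].

**Remark 2.** Under either of the following modifications, with the other hypotheses unchanged, every step is defined for every $x_0\in C$ and the same proof applies.

(a) *Set $x_{n+1}=P_{C\cap H_n\cap W_n}x_0$*, as in [8, 9]. In Step 1 of the proof, replace $H_n\cap W_n$ by $C\cap H_n\cap W_n$ and use $\Omega\subset C$.

(b) *Keep the algorithm, but let each $f_i$ be given on $H\times C$, with (C2) and the convexity and subdifferentiability of $f_i(x,\cdot)$ holding for all $x\in H$.* The proof uses $x_n$ as an argument of $f_i$ only in Lemma 2, and never applies the semigroup to $x_n$ or $u_n$.

## 5. Special cases and illustrative examples

The choices $N=1$, $f_i\equiv0$ and $T(s)\equiv I$ give, respectively, Corollaries 1–3 of [15], now under the condition $\inf_n s_n>0$. We also recover the semigroup theorem of Nakajo and Takahashi [9, Theorem 4.1] under this weaker condition.

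**Corollary 1.** *Let $\{T(s):s\ge0\}$ be a nonexpansive semigroup on $C$ with $\mathcal F\ne\emptyset$. Let $x_0\in C$, $0<a\le\mu_n\le1$ and $\inf_n s_n>0$. With $T_n,H_n,W_n$ as in Algorithm 1, define*

$$u_n=(1-\mu_n)x_n+\mu_nT_nx_n,\qquad x_{n+1}=P_{C\cap H_n\cap W_n}x_0.$$

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $P_{\mathcal F}x_0$.*

*Proof.* Take $f_i\equiv0$ in Remark 2(a). Then $z_n=x_n$ and $\Omega=\mathcal F$. ∎

In both examples below, $N=1$ and $\mu_n=1$.

**Example 1.** *The iterates of Algorithm 1 can leave $C$.* Let $C\subset\mathbb R^2$ be the triangle with vertices $(0,0)$, $(4,0)$ and $(5,1)$. Take $T(s)=I$ and $f(x,y)=\langle e,x-y\rangle$, where $e=(1,0)$. Conditions (C1)–(C4) hold with $c_1=c_2=1/10$, and $\Omega=\{(5,1)\}$.

For $\lambda=4$ we have $u_n=z_n=P_C(x_n+4e)$. Starting from $x_0=(0,0)$, we find $u_0=(4,0)$, $x_1=(2,0)$ and $u_1=(5,1)$. Thus

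$$H_1\cap W_1=\{(\xi,\eta):3\xi+\eta\ge11,\ \xi\ge2\},$$

and $x_2=(3.3,\,1.1)\notin C$.

**Example 2.** *Positivity of the $s_n$ alone is not enough.* Take $C=H=\mathbb R$, $f\equiv0$, $T(t)x=e^{-t}x$ and $x_0=1$, so that $\Omega=\{0\}$. Here $u_n=\theta_nx_n$, where

$$\theta_n=\frac{1-e^{-s_n}}{s_n}\in\Big[1-\frac{s_n}2,\,1\Big).$$

By induction, $0<x_n\le1$ and $x_{n+1}=\frac12(1+\theta_n)x_n\ge(1-s_n/4)x_n$. For $s_n=2^{-n}$ this gives $x_n\ge1-\frac14\sum_{k\ge0}s_k=\frac12$ for all $n$.

## Conclusion

The theorem of Thuy, Wen, Yao and Hai follows from the three-point inequality and one averaged expansion of a square. Under (C1)–(C4) and $\Omega\ne\emptyset$, every infinite run of their method converges strongly to the solution nearest the starting point. The proof needs no ergodic lemma, and it covers all averaging times bounded away from zero, including constant ones.
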